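# Multi-Dimensional Martingales without a Domestic Currency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kay calibrates multi-asset martingales, in particular exchange rates, by minimizing mutual information. We ask whether the result depends on which currency is called domestic. It does, except in degenerate cases. We then show that, up to trivial modifications, exactly one convex function of the covariance matrix $a$ gives a calibration rule independent of the numeraire, namely $-(\det a)^{1/(2n+2)}$. We solve the resulting martingale transport problem in every dimension, for all irreducible pairs of price distributions with finite means. The optimizer is unique and is a diffusion with smooth coefficients. Its covariance is the inverse Blaschke metric of a convex hypersurface moving by the affine normal flow. Finally, we give a numeraire-independent calibration to finitely many option prices that needs no reference density.

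## 0 Introduction

In a market with $n+1$ currencies, one declares one of them domestic and models the $n$ exchange rates against it as a martingale. The choice is a convention. Two desks that choose differently see the same option prices, and if they follow the same calibration rule they should obtain the same model. For $n=1$, Dupire's formula passes this test.

For general $n$, Kay [K] proposes the martingale of least mutual information, which he calls a *Hessian martingale*. Its kernels form an exponential family. In his formal continuous-time version, the covariance $a$ minimizes the expectation of $-\log\det a$ and is the inverse of a Hessian. We ask whether this construction passes the test and, if not, which one does.

It does not. The rule that does is to maximize
$$J(X):=\mathbb E\int_0^1 r(a_t)\,dt,\qquad r(a):=(n+1)(\det a)^{\frac1{2n+2}},$$
over martingales with given marginals. The maximizers are diffusions that we call *Blaschke martingales*. They compare with Hessian martingales as follows:

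- They are Markov, are determined by the marginals alone, and exist whenever two full-dimensional price distributions are joined by a Hessian kernel.
- They are defined in continuous time, with a covariance that is smooth and positive definite before maturity, even if the marginals are atomic.
- They are the same in every numeraire.

Transport with a cost on the covariance goes back to [TT]; see [HT] for superlinear costs. The closest structure theorem is that of [BBST], for the cost $-\operatorname{tr}\sqrt a$ and irreducible marginals with second moments. We borrow a compactness argument from it, but its reduction to Brenier maps is not available here. Changes of numeraire are used on the line in [CLM, BPR, BLO] to turn one transport problem into another. Vecer [V] studies numeraire invariance of entropy projections from a given physical measure.

For $n=1$, a point mass and a two-point target, our problem was solved explicitly in [BZ], where the exponent was noticed to be exceptionally well behaved. Numeraire invariance offers an explanation. The log-determinant problem on a simplex is treated in [BWZ]. Our main analytic input is the regularity theory of Loftin and Tsui [LT1, LT2], which builds on work of Andrews [An].

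The paper has four main results and is arranged as follows:

1. Theorem 1: Hessian martingales depend on the numeraire.
2. Theorem 2: $J$ is the only invariant criterion of its type.
3. Blaschke martingales and the statement of Theorem 3, on existence, uniqueness and structure.
4. Construction of a candidate whose terminal law is below the target in convex order.
5. Proof that the candidate reaches the target. This is the delicate point, since $r$ is sublinear and variance can be lost in a limit.
6. Theorem 4: calibration to finitely many option prices.

Appendix A proves two facts about the affine normal flow, and Appendix B contains examples.

**Remark on notation:** We put $\hat x=(1,x)$ and identify $z\in\mathbb R^{n+1}$ with the affine function $z(x)=\langle z,\hat x\rangle$. We write $\nu(f)=\int f\,d\nu$, use $\preceq$ for convex order, and set
$$\alpha:=\frac1{2n+2},\qquad \gamma:=1-n\alpha=\frac{n+2}{2n+2}.$$
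An *Itô martingale* is a continuous martingale with $d\langle X\rangle_t=a_t\,dt$. Interest rates are zero.

## 1 Hessian Martingales under a Change of Numeraire

**Definition 1:** Let $A\in GL(n+1)$. Its rows are portfolios that serve as new assets, the first being the new numeraire. Write $A\hat x=\ell(x)\,(1,Tx)$ on $\{\ell>0\}$. If $X$ is a martingale with $\ell(X_1)>0$, its *change of numeraire* is the martingale
$$\tilde X=TX\quad\text{under}\quad d\tilde{\mathbb P}=\frac{\ell(X_1)}{\mathbb E\,\ell(X_1)}\,d\mathbb P .$$

Passing to the first foreign currency corresponds to $\ell=x^1$ and $Tx=(1,x^2,\dots,x^n)/x^1$. The operation is inverted by $A^{-1}$. If $u=\ell\cdot(\tilde u\circ T)$, then
$$\det DT=\frac{\det A}{\ell^{\,n+1}},\qquad \tilde a=DT\,a\,DT^{\top},\qquad D^2u=\ell\; DT^{\top}(D^2\tilde u)\,DT.\tag{1.1}$$
The first identity follows by differentiating the definition of $T$, and the second is Itô's formula. For the third, affine $\tilde u$ correspond to affine $u$. So we may assume that $\tilde u$ and $D\tilde u$ vanish at the point considered, and apply the chain rule.

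As in [K], a martingale coupling $\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ is *Hessian* if
$$\pi_x(dy)=\exp\big(u(x)+\langle b(x),y\rangle+v(y)\big)\,\nu(dy).$$

**Theorem 1:** Let $\ell$ be non-constant.

a) Suppose that $\mu$ is not a point mass and that no nonzero polynomial of degree at most two vanishes $\nu$-a.e. Then the change of numeraire of a Hessian coupling of $\mu$ and $\nu$ is never Hessian.

b) Let $n\ge2$ and let $a$ be a smooth positive definite field whose inverse is a Hessian. Then $\tilde a^{-1}$ is not a Hessian on any open set.

**Proof:** a) The new kernel at $Tx$ is the image under $T$ of $\ell\,\pi_x/\ell(x)$. Suppose it is Hessian, and compare the kernels at two points $x,x'$ of a set of full measure. Then $\langle b(x)-b(x'),y\rangle$ is $\nu$-a.e. an affine function of $Ty$. Hence $\ell(y)\langle b(x)-b(x'),y\rangle$ agrees with an affine function of $y$, first $\nu$-a.e. and then identically. This forces $b(x)=b(x')$, so $\pi_x=\pi_{x'}$. Taking means gives $x=x'$, a contradiction.

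b) Otherwise, by (1.1), both $g=a^{-1}$ and $\ell g$ are Hessians. Symmetry of third derivatives gives $g_{ij}\,\partial_k\ell=g_{ik}\,\partial_j\ell$. Contracting with $g^{ij}$ gives $(n-1)\partial_k\ell=0$, a contradiction. $\square$

## 2 Cost from Numeraire Invariance

Consider a rule that minimizes $\mathbb E\int c(a_t)\,dt$, where $c$ is smooth and convex on positive definite matrices. Put $e(a):=c(a)-\operatorname{tr}(a\,Dc(a))$.

**Definition 2:** A smooth positive definite field $a(t,x)$ on an open set is *$c$-stationary* if locally there is a smooth $u$ with
$$\tfrac12D^2u=-Dc(a),\qquad \partial_tu=-e(a).\tag{2.1}$$

This is the optimality system of the rule. It says that $\partial_tu+\min_b[\frac12\operatorname{tr}(bD^2u)+c(b)]=0$, with the minimum attained at $b=a$.

**Theorem 2:** Every change of numeraire preserves the class of $c$-stationary fields if and only if
$$c(a)=-\kappa\,r(a)+\operatorname{tr}(Ba)+c_0$$
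for constants $\kappa\ge0$, $B$ and $c_0$.

The last two terms are immaterial, since their contribution is fixed by the marginals. The theorem is in the spirit of the axiomatic derivation of affine curve shortening in [AGLM].

**Proof:** **If:** Affine terms are absorbed into $u$, so let $c=-r$. Then (2.1) reads
$$D^2u=(\det a)^{\alpha}a^{-1},\qquad \partial_tu=\tfrac{n+2}2(\det a)^\alpha .$$
By (1.1),
$$r(\tilde a)=|\det A|^{\frac1{n+1}}\,r(a)/\ell,\tag{2.2}$$
and $\tilde u\circ T=|\det A|^{1/(n+1)}u/\ell$ solves the system for $\tilde a$.

**Only if:** Constant fields $a$ are stationary. Under $Tx=x/(1+\langle p,x\rangle)$ such a field becomes
$$\tilde a(y)=(1-\langle p,y\rangle)^2\,(I-yp^\top)\,a\,(I-py^\top),\qquad \langle p,y\rangle<1 .$$
This does not depend on time. So (2.1) shows that $Dc(\tilde a(y))$ is locally a Hessian and that $e(\tilde a(y))$ is affine in $y$.

We first show that $e$ depends only on $\det a$, which is trivial for $n=1$. Let $v,w$ be orthonormal for $a^{-1}$, and put $p=a^{-1}w$ and $S=vw^\top+wv^\top$. Then $\tilde a(\lambda v)=a-\lambda S+\lambda^2vv^\top$, so
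$$D^2e(a)[S,S]+2\,v^\top De(a)\,v=0 .$$
Exchanging $v$ and $w$ gives $v^\top De(a)v=w^\top De(a)w$. Thus $De(a)$ is a multiple of $a^{-1}$, and $e$ is constant on the level sets of $\det$, which are connected.

Next, $r(\tilde a(y))=(1-\langle p,y\rangle)\,r(a)$, so $e$ is an affine function of $r$. Write $e=-\kappa\gamma r+c_0$. By Euler's relation, $c_1:=c+\kappa r-c_0$ is homogeneous of degree one. It is convex because $c_1(a)=\lim_{\lambda\to\infty}c(\lambda a)/\lambda$. Hence $Q:=D^2c_1(a)$ is positive semidefinite and $Q[a,\cdot]=0$.

By the first part of the proof, $Dc_1(\tilde a(y))$ is also locally a Hessian. At $y=0$, the $k$-th derivative of its $(i,j)$ entry is $-2\sum_lQ_{ijkl}(ap)^l$. Since $p$ is arbitrary, $Q_{ijkl}$ is totally symmetric. In a basis where $a=I$,
$$\sum_{i,j}Q_{ijij}=\sum_{i,j}Q_{iijj}=Q[I,I]=0 .$$
So $Q=0$ and $c_1$ is linear. Convexity of $c$ gives $\kappa\ge0$. $\square$

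Integrating (2.2) shows that the functional itself is invariant, up to a factor fixed by the marginals:
$$J(\tilde X)=\frac{|\det A|^{1/(n+1)}}{\mathbb E\,\ell(X_1)}\,J(X).\tag{2.3}$$

## 3 Blaschke Martingales

Eliminating $a$ from (2.1) for $c=-r$, and writing $u(t,x)=s(1-t,x)$, gives
$$\partial_\tau s=-\frac{n+2}{2}\,(\det D^2s)^{-\frac1{n+2}}.\tag{3.1}$$
Up to the constant, this is the equation for the support function of a convex hypersurface moving along its affine normal [LT2, §2]. We normalize the speed of that flow as in (3.1).

Let $\Omega\subset\mathbb R^n$ be open and convex and contain no line. Let $\psi:\Omega\to\mathbb R$ be convex. The static portfolios dominated by the payoff $\psi$ form the set
$$K_\psi:=\{z\in\mathbb R^{n+1}: z\le\psi\text{ on }\Omega\}.$$
It is closed, convex and unbounded, has interior points, and contains no line. For $x\in\Omega$, its support function at $\hat x$ is $\psi(x)$.

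**Theorem (Loftin–Tsui [LT1], [LT2, Proposition 5.1, Theorem 5.1]):** Exhaust the interior of $K_\psi$ by an increasing sequence of smooth compact convex bodies of positive curvature. Let $s^j(\tau,x)$ be the support functions at $\hat x$ of their affine normal flows. Then the extinction times tend to infinity, and $s^j$ increases to a limit $s_\psi$, with convergence in $C^\infty_{loc}((0,\infty)\times\Omega)$.

In particular $D^2s_\psi>0$, and $s_\psi$ solves (3.1). The flow of compact bodies preserves inclusion and commutes with translations. It commutes with a linear map $L$ once time is multiplied by $|\det L|^{2/(n+2)}$. Therefore $s_\psi$ is independent of the exhaustion and inherits these properties.

**Definition 3:** A *Blaschke martingale* on $\Omega$ is a continuous martingale on $[0,1]$ which, for $t<1$, stays in $\Omega$ and solves
$$dX_t=\sqrt{a^\psi(t,X_t)}\,dW_t,\qquad a^\psi(t,\cdot)^{-1}=\Big[(\det D^2s_\psi)^{\frac1{n+2}}D^2s_\psi\Big](1-t,\cdot),\tag{3.2}$$
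for some convex $\psi$. The bracket is the Blaschke metric of the moving hypersurface.

**Theorem 3:** Let $\mu\preceq\nu$ be probability measures on $[0,\infty)^n$ with finite means. Let $\Omega$, the interior of the convex hull of $\operatorname{supp}\nu$, be non-empty. The following are equivalent:

- **Property 1 (irreducibility):** Some martingale coupling of $\mu$ and $\nu$ has $\pi_x\sim\nu$ for $\mu$-a.e. $x$.
- **Property 2:** There is a Blaschke martingale on $\Omega$ from $\mu$ to $\nu$.

When they hold, $J$ has a maximizer among Itô martingales from $\mu$ to $\nu$, and it is unique in law. The maximizer is a Blaschke martingale. Under any change of numeraire it becomes the maximizer for the transformed marginals.

A Hessian coupling gives Property 1. For several maturities, one concatenates the maximizers to obtain a Markov martingale.

**Proof $2\Rightarrow1$:** The coefficients in (3.2) are smooth and locally uniformly elliptic. From any starting point, the law of $X_{1/2}$ is the increasing limit of the laws killed on leaving smooth connected subdomains, and these have positive densities. It is therefore equivalent to Lebesgue measure on $\Omega$. By the Markov property, the conditional laws of $X_1$ given $X_0$ are mutually equivalent, hence equivalent to $\nu$. $\square$

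The last assertion of the theorem follows from (2.3). Moreover, a change of numeraire with $|\det A|=1$ sends $K_\psi$ to $A^{-\top}K_\psi$. By (1.1) it sends Blaschke martingales to Blaschke martingales. The choice $\ell=1+\sum_ix^i$, $Tx=x/\ell$ maps the orthant into a simplex. **We may therefore assume, until the end of Section 5, that $\Omega$ is bounded.** Put $\delta(x):=\operatorname{dist}(x,\partial\Omega)$.

**Proposition 1:**

a) $0\le\psi(x)-s_\psi(\tau,x)\le C\,\tau^\gamma\delta(x)^{1/(n+1)}$, where $C$ depends only on $\Omega$.

b) If $\psi_m\to\psi$ locally uniformly in $\Omega$, then $s_{\psi_m}\to s_\psi$ locally uniformly in $(0,\infty)\times\Omega$.

**Proof:** see Appendix A.

For a process $X$ in $\bar\Omega$, define
$$\sigma_k(X):=(1-\tfrac1k)\wedge\inf\{t:\delta(X_t)\le\tfrac1k\},\qquad \zeta(X):=\lim_k\sigma_k(X).$$
From any initial law on $\Omega$, equation (3.2) has a pathwise unique solution up to $\zeta$. It is a bounded martingale, so it converges at $\zeta$, and we freeze it there. Call the resulting Itô martingale $X^\psi$. For this process $\sigma_k<\zeta$.

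**Proposition 2:** Let $\psi$ be convex and continuous on $\bar\Omega$. Extend $s_\psi$ by $\psi$ where $\tau=0$ or $x\in\partial\Omega$. For every Itô martingale $X$ in $\bar\Omega$, the process
$$S^\psi_t:=s_\psi(1-t,X_t)-\int_0^tr(a_u)\,du$$
is a submartingale on $[0,1]$. For $X=X^\psi$ it is a martingale.

**Proof:** For $M>0$ put $N=(\det M)^{-1/(n+2)}$, and let $b\ge0$. The arithmetic–geometric mean inequality, applied to the $n$ eigenvalues of $bM$ and $n+2$ copies of $N$, gives
$$\Delta(b,M):=\tfrac12\operatorname{tr}(bM)+\tfrac{n+2}2N-r(b)\ \ge\ 0,\tag{3.3}$$
with equality exactly when $b=NM^{-1}$. By (3.1), the drift of $S^\psi$ up to $\sigma_k$ is $\Delta(a_t,D^2s_\psi)$.

The extended $s_\psi$ is continuous by Proposition 1a. Also $r(b)\le C(1+\operatorname{tr}b)$, so $S^\psi$ is dominated by an integrable variable. We may thus let $k\to\infty$, which proves the claims up to $\zeta$. If $\zeta<1$, then $X$ remains in a supporting hyperplane of $\Omega$ afterwards. There $r(a_t)=0$ and $s_\psi=\psi$, which is convex. $\square$

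Define $G(\psi):=\nu(\psi)-\mu(s_\psi(1,\cdot))$ for continuous convex $\psi$ on $\bar\Omega$. Proposition 2 gives
$$J(X)\le G(\psi)\qquad\text{whenever }X_0\sim\mu\text{ and }\operatorname{Law}(X_1)\preceq\nu .\tag{3.4}$$

Under Property 1 we have $\mu(\Omega)=1$, since a law equivalent to $\nu$ has its mean in $\Omega$. The first half of the remaining proof is the following.

**Main Lemma:** Assume Property 1. There are continuous convex functions $\psi_m$ on $\bar\Omega$ and a convex function $\psi$ on $\Omega$ such that $X=X^\psi$, started from $\mu$, satisfies:

a) $\operatorname{Law}(X_1)\preceq\nu$.

b) $G(\psi_m)\to J(X)$.

c) Every Itô martingale $X'$ from $\mu$ to $\nu$ with $J(X')=J(X)$ has covariance $a^\psi(t,X'_t)$ up to $\zeta(X')$.

## 4 Proof of Main Lemma

**Step 1: finitely many constraints.** Let $(f_i)$ be uniformly dense among continuous convex functions on $\bar\Omega$. Let $V_m$ be the supremum of $J$ over Itô martingales $X'$ in $\bar\Omega$ with $X'_0\sim\mu$ and
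$$\mathbb Ef_i(X'_1)\le\nu(f_i)+1/m,\qquad i\le m.$$
The $V_m$ are finite and decrease to a limit $V$.

Martingales can be mixed by an initial coin toss, so the attainable vectors $(J,\mathbb Ef_1,\dots,\mathbb Ef_m)$ form a convex set. The constant martingale satisfies the constraints strictly. The Lagrange multiplier theorem therefore gives a non-negative combination $\psi_m$ of $f_1,\dots,f_m$ such that
$$J(X')-\mathbb E\psi_m(X'_1)+\nu(\psi_m)\le V_m$$
for all Itô martingales $X'$ in $\bar\Omega$ started from $\mu$. Taking $X'=X^{\psi_m}$ and using Proposition 2,
$$G(\psi_m)\le V_m .\tag{4.1}$$

**Step 2: compactness.** This step follows [BBST]. Let $\pi$ be as in Property 1. Since $s_{\psi_m}\le\psi_m$,
$$\int\big[\pi_x(\psi_m)-\psi_m(x)\big]\,\mu(dx)\le G(\psi_m)\le V_1 .$$
The integrand is non-negative. By Fatou's lemma it is bounded along a subsequence at some $x_*\in\Omega$ with $\pi_{x_*}\sim\nu$. Subtract from $\psi_m$ a supporting affine function at $x_*$, which does not change $G$. Then $\psi_m\ge0$ and $\pi_{x_*}(\psi_m)\le C$.

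Each $x\in\Omega$ is interior to the convex hull of finitely many points of $\operatorname{supp}\nu$. It is then also interior to the convex hull of the $\pi_{x_*}$-barycenters of small balls $U_i$ around these points. At these barycenters, Jensen's inequality gives $\psi_m\le C/\pi_{x_*}(U_i)$. So the $\psi_m$ are locally uniformly bounded, and a further subsequence converges locally uniformly to a convex $\psi$. From now on $m$ runs through that subsequence.

**Step 3: maximizing sequences.** Let $X^j$ satisfy the constraints defining $V_j$, with $J(X^j)\to V$. Fix $k$ and put $\sigma=\sigma_k(X^j)$. Let $\epsilon_m$ be the maximum of $|s_{\psi_m}-s_\psi|$ on $[\frac1k,1]\times\{\delta\ge\frac1k\}$. By Itô's formula and Proposition 2,
$$
\begin{aligned}
\mathbb E\int_0^{\sigma}\Delta(a^j_t,D^2s_\psi)\,dt&=\mathbb E[S^\psi_\sigma-S^\psi_0]\le\mathbb E[S^{\psi_m}_1-S^{\psi_m}_0]+2\epsilon_m\\
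&=\mathbb E\psi_m(X^j_1)-J(X^j)-\mu(s_{\psi_m}(1,\cdot))+2\epsilon_m .
\end{aligned}
$$
By (4.1), the upper limit as $j\to\infty$ is at most $V_m-V+2\epsilon_m$. This tends to zero with $m$, by Proposition 1b.

The function $\Delta(\cdot,M)$ is convex and has a single zero. So for $M$ in a compact set of positive definite matrices and any $\epsilon>0$, we have $|b-NM^{-1}|\le\epsilon+C_\epsilon\Delta(b,M)$. It follows that, for every $k$,
$$\lim_{j\to\infty}\mathbb E\int_0^{\sigma_k(X^j)}\big|a^j_t-a^\psi(t,X^j_t)\big|\,dt=0 .\tag{4.2}$$

**Step 4: the limit.** Enlarging the probability space, write $dX^j=\sqrt{a^j}\,dW$. Realize $X=X^\psi$ with the same $W$ and the same initial value. Put $\sigma_k=\sigma_k(X)$ and $\theta=\sigma_k\wedge\sigma_{2k}(X^j)$.

Up to $\theta$, the coefficient $\sqrt{a^\psi}$ is Lipschitz in $x$. Also $|\sqrt b-\sqrt{b'}|^2\le C|b-b'|$ for positive semidefinite matrices. So (4.2), Doob's inequality and Gronwall's lemma give
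$$\mathbb E\sup_{t\le\theta}|X^j_t-X_t|^2\to0 .$$
On $\{\theta<\sigma_k\}$ we have $|X^j_\theta-X_\theta|\ge\frac1{2k}$, so the probability of this event tends to zero. Consequently
$$\mathbb Ef_i(X_{\sigma_k})=\lim_j\mathbb Ef_i(X^j_\theta)\le\limsup_j\mathbb Ef_i(X^j_1)\le\nu(f_i).$$
Letting $k\to\infty$ proves a).

For $b'$ in a compact set, $|r(b)-r(b')|\le\epsilon+C_\epsilon|b-b'|$. Hence $\mathbb E\int_0^\theta r(a^j_t)\,dt\to\mathbb E\int_0^{\sigma_k}r(a_t)\,dt$. Propositions 1a and 2, applied to the zero function, give
$$\mathbb E\int_\theta^1r(a^j_t)\,dt\le C\,\mathbb E\big[(1-\theta)^\gamma\,\delta(X^j_\theta)^{\frac1{n+1}}\big].$$
Therefore
$$V\le J(X)+C\,\mathbb E\big[(1-\sigma_k)^\gamma\,\delta(X_{\sigma_k})^{\frac1{n+1}}\big].$$
The last term vanishes as $k\to\infty$. With (3.4) and (4.1) we get $V\le J(X)\le G(\psi_m)\le V_m$, which proves b). Part c) is (4.2) for the constant sequence $X^j=X'$. $\square$

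## 5 End of Proof of Theorem 3

Two things could still go wrong. The process $X$ might reach $\partial\Omega$ before maturity, or it might need a final jump to arrive at $\nu$. We exclude both by estimating the remaining reward from above and below by the same affine invariant.

**Definition 4:** For a probability measure $\eta$ on $\bar\Omega$ with mean $x$, put
$$\Gamma(\eta):=\Big\{\int g(y)(y-x)\,\eta(dy):|g|\le1\Big\},\qquad \Lambda(\eta):=\max_{w_1,\dots,w_n\in\Gamma(\eta)}|\det(w_1,\dots,w_n)|^{\frac1{n+1}} .$$
The set $\Gamma(\eta)$ is the centroid body of $\eta$. It is compact, convex and symmetric, with support function $u\mapsto\int|\langle u,y-x\rangle|\,\eta(dy)$.

**Proposition 3:** There are $c_1,c_2>0$, depending only on $n$, such that the following hold for $0<\tau\le1$.

a) For every continuous convex $\varphi$ on $\bar\Omega$,
$$\eta(\varphi)-s_\varphi(\tau,x)\ge c_1\tau^\gamma\Lambda(\eta).$$

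b) Suppose an Itô martingale runs from $x$ to $\eta$ in time $\tau$, and $\Lambda(\eta)>0$. Let $L$ be the length of the set of times at which $a_t\ne0$. Then for every $\epsilon\in(0,1)$,
$$\mathbb E\int r(a_t)\,dt\le c_2\tau^\gamma\Lambda(\eta)\Big(\epsilon^\gamma+\mathbb P(L>\epsilon\tau)^{\frac1{n+1}}\Big).$$

**Proof:** If $\Lambda(\eta)=0$, part a) follows from Jensen's inequality. Otherwise, let $w_i=\int g_i(y)(y-x)\,d\eta$ attain the maximum.

a) Put $h_i=(1+g_i)/(2n)$ for $i\ge1$, and $h_0=1-\sum_{i\ge1}h_i\ge0$. The vectors $v_i=\int h_i(y)\,(1,y-x)\,d\eta$ sum to $(1,0)$. For $i\ge1$ their spatial parts are $w_i/(2n)$. Hence they are independent, and we can write $v_i=p_i(1,y_i-x)$ with $p_i>0$ and $y_i\in\bar\Omega$. Then
$$x=\sum_ip_iy_i,\qquad |\det(\hat y_0,\dots,\hat y_n)|\prod_ip_i=(2n)^{-n}\Lambda(\eta)^{n+1}.$$
By (B.1), there is an Itô martingale $Z$ from $x$, in the simplex spanned by the $y_i$, whose expected reward in time $\tau$ is $c_1\tau^\gamma\Lambda(\eta)$. By convexity, $\mathbb E\varphi(Z_\tau)\le\sum_ip_i\varphi(y_i)\le\eta(\varphi)$. Proposition 2 applied to $Z$ gives the claim.

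b) By maximality and Cramer's rule, the coordinates of every point of $\Gamma(\eta)$ in the basis $(w_i)$ lie in $[-1,1]$. So the coordinates $M^i$ of $X-x$ satisfy $\mathbb E|M^i_\tau|\le1$.

Stop $M^i$ when $|M^i|$ reaches $\lambda$. This happens with probability at most $1/\lambda$, and the stopped martingale has second moment at most $\lambda$. Thus $\mathbb P(\langle M^i\rangle_\tau>\lambda^2)\le2/\lambda$. For $Q:=(\sum_i\langle M^i\rangle_\tau)^{1/2}$ we obtain $\mathbb P(Q>\lambda)\le C/\lambda$. Integrating this tail bound gives, for every event $E$,
$$\mathbb E\big[1_E\,Q^{\frac n{n+1}}\big]\le C\,\mathbb P(E)^{\frac1{n+1}} .$$
If $a'$ is the covariance of $M$, then $r(a)=\Lambda(\eta)\,r(a')\le C\Lambda(\eta)(\operatorname{tr}a')^{n\alpha}$. Hölder's inequality in time gives
$$\int r(a_t)\,dt\le C\,\Lambda(\eta)\,L^\gamma\,Q^{\frac n{n+1}} .$$
Now take expectations separately on $\{L\le\epsilon\tau\}$ and on its complement. $\square$

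**Proof $1\Rightarrow2$ and of optimality:** Let $X$ be given by the Main Lemma, with filtration $(\mathcal F_t)$. By part a) and Strassen's theorem, we can extend the space by a variable $Y\sim\nu$ with $\mathbb E[Y|\mathcal F_1]=X_1$.

Let $\eta_k$ and $\eta_k'$ be the conditional laws of $Y$ and $X_1$ given $\mathcal F_{\sigma_k}$. Both have mean $X_{\sigma_k}$, and Jensen's inequality gives $\Gamma(\eta'_k)\subset\Gamma(\eta_k)$. Also $\Lambda(\eta'_k)>0$, because $a_t$ is positive definite just after $\sigma_k$. Put
$$R_k:=\mathbb E\Big[\int_{\sigma_k}^1r(a_t)\,dt\,\Big|\,\mathcal F_{\sigma_k}\Big].$$
By Proposition 2, the variable
$$\eta_k(\psi_m)-s_{\psi_m}(1-\sigma_k,X_{\sigma_k})-R_k$$
is non-negative and has expectation at most $G(\psi_m)-J(X)$. This tends to zero as $m\to\infty$. Proposition 3a therefore yields $R_k\ge c_1(1-\sigma_k)^\gamma\Lambda(\eta_k)$ almost surely.

Apply Proposition 3b conditionally on $\mathcal F_{\sigma_k}$, with $L=\zeta-\sigma_k$. Fix $\epsilon\in(0,1)$ with $c_2\epsilon^\gamma\le c_1/2$, and let $E_k=\{\zeta-\sigma_k>\epsilon(1-\sigma_k)\}$. We get
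$$c_1\Lambda(\eta'_k)\le c_1\Lambda(\eta_k)\le\Lambda(\eta_k')\Big(\frac{c_1}2+c_2\,\mathbb P(E_k|\mathcal F_{\sigma_k})^{\frac1{n+1}}\Big).\tag{5.1}$$

*No early exit.* By (5.1), $\mathbb P(E_k|\mathcal F_{\sigma_k})\ge(c_1/2c_2)^{n+1}$. The indicators $1_{E_k}$ converge to $1_{\{\zeta=1\}}$, which is measurable for $\bigvee_k\mathcal F_{\sigma_k}$. By martingale convergence, the conditional probabilities tend to the same limit in $L^1$. Hence $\zeta=1$ almost surely, and $X$ is a Blaschke martingale.

*No final jump.* By (5.1), $\Lambda(\eta_k)\le C\Lambda(\eta'_k)$ with $C$ depending only on $n$. Expand any point of $\Gamma(\eta_k)$ in a maximizing basis for $\Gamma(\eta_k')$. Since that basis also lies in $\Gamma(\eta_k)$, Cramer's rule bounds the coordinates by $C^{n+1}$. Hence $\Gamma(\eta_k)\subset nC^{n+1}\,\Gamma(\eta'_k)$. Comparing support functions and taking expectations,
$$\mathbb E|\langle u,Y-X_{\sigma_k}\rangle|\le nC^{n+1}\,\mathbb E|\langle u,X_1-X_{\sigma_k}\rangle|\qquad\text{for all }u .$$
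The right side tends to zero. So $Y=X_1$, that is, $X_1\sim\nu$.

By (3.4) and part b) of the Main Lemma, $X$ maximizes $J$. By part c), any other maximizer solves (3.2) up to its exit time. The solution is pathwise unique and does not exit before time $1$, so the two laws coincide. $\square$

## 6 Numeraire-Independent Calibration with Incomplete Marginals

We now pass to the discrete-time setting of [K, Theorem 3]. The spot $x_0\in(0,\infty)^n$ is given. For $k=1,\dots,N$, let $\mathcal H_k$ be the span of the affine functions and of finitely many basket options $(c+\langle b,x\rangle)^+$. This includes calls on every cross rate. Let $F$ be a linear price functional on $\bigoplus_k\mathcal H_k$.

We replace mutual information by a Rényi functional. For a martingale law $P$ with transition densities $p_k$, conditional on the past, put
$$R(P):=\mathbb E_P\sum_{k=1}^N\|p_k\|_q,\qquad \|p\|_q=\Big(\int p^q\,dy\Big)^{1/q},\qquad q=\frac{n+1}{n+2}.$$
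Rényi entropies were used for calibration in [BBC]. Here the order is chosen for invariance. A change of numeraire gives $\tilde p(Ty)\,|\det DT|=p(y)\ell(y)/\ell(x)$, and for this $q$ the powers of $\ell(y)$ cancel:
$$\|\tilde p\|_q=|\det A|^{\frac1{n+1}}\,\|p\|_q/\ell(x).$$
So $R$ transforms as in (2.3). We may again work in the numeraire $1+\sum_ix^i$. There the state space $\Omega$ is an open simplex, and the payoffs are still basket options.

For a function $f$ on $\Omega$, define
$$\mathcal S_f:=\Big\{z\le f:\int_\Omega(f-z)^{-(n+1)}dy\le1\Big\},\qquad \phi_f(x):=\sup_{z\in\mathcal S_f}z(x).$$
For convex $f$, this is a Santaló region of $K_f$ in the sense of [MW], here for an unbounded body. Given $h_k\in\mathcal H_k$, put $f_N=h_N$ and $f_k=h_k+\phi_{f_{k+1}}$.

**Theorem 4:** Suppose that $F$ is reproduced by a martingale from $x_0$ with an a.e. positive density on $\Omega^N$. Then the convex function
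$$H(h):=F(h)-\phi_{f_1}(x_0)$$
attains its minimum. At a minimizer, let $z_{k,x}$ attain $\phi_{f_k}(x)$. The kernels
$$K_k(y|x)\ \propto\ \big(f_k(y)-z_{k,x}(y)\big)^{-(n+2)}\tag{6.1}$$
define a Markov martingale that reproduces $F$. It is the unique maximizer of $R$ among calibrated martingales with a density, and hence does not depend on the numeraire.

The hypothesis is necessary, since the kernels (6.1) are positive.

**Proof:** *One step.* Let $f$ be the sum of a Lipschitz function and a bounded convex function. As $\Omega$ is a simplex, $f$ extends continuously to $\bar\Omega$ [Ro, Theorem 10.3]. Suppose $z\le f$ touches $f$ at $y_0\in\bar\Omega$. By convexity, $f-z\le C|y-y_0|$ on some full-dimensional simplex with vertex $y_0$, so the integral defining $\mathcal S_f$ diverges.

Thus $\mathcal S_f$, which is closed by Fatou's lemma, lies in the open set $\{z:\min(f-z)>0\}$. There the integral is smooth and strictly convex in $z$. For $x\in\Omega$, the sets $\{z\le f:z(x)\ge-C\}$ are compact. So $\phi_f(x)$ is attained at a unique $z_x$, where the integral equals one. The Lagrange condition says that $\int\hat y\,(f-z_x)^{-(n+2)}dy$ is a multiple of $\hat x$. This is the martingale property of (6.1).

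The function $\phi_f$ is bounded and convex, so the recursion is well defined. Also $|\phi_f-\phi_{f'}|\le\|f-f'\|_\infty$. Together with compactness, Fatou's lemma and uniqueness, this shows that $z_x$ is continuous in $(f,x)$.

For a density $p$ with mean $x$, Hölder's inequality gives
$$\|p\|_q\le\int p\,(f-z_x)\,dy\ \Big(\int(f-z_x)^{-(n+1)}dy\Big)^{\frac1{n+1}}=\int pf\,dy-\phi_f(x),$$
with equality exactly for (6.1).

*All steps.* Let $P^h$ be the law defined by (6.1). Summing over $k$ gives
$$H(h)\ge R(P)+F(h)-\mathbb E_P\sum_kh_k(X_k),\tag{6.2}$$
with equality exactly for $P=P^h$. Hence $H$ is convex, and $F$ minus the price functional of $P^h$ is a subgradient at $h$. By Scheffé's lemma this subgradient is continuous in $h$, so it is the gradient. At a minimizer, $P^h$ is therefore calibrated, and by (6.2) it is the unique calibrated maximizer of $R$.

*Coercivity.* The function $H$ is unchanged by adding affine functions to the $h_k$. It dominates the finite sublinear function
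$$m(h)=F(h)-\inf_P\mathbb E_P\sum_kh_k(X_k).$$
It suffices to show that $m(h)>0$ unless all $h_k$ are affine.

Let $k$ be the last index with $h_k$ not affine, and let $p_k>0$ be the transition density of the martingale in the hypothesis. For each past, let $u$ be the residual of $h_k$ after projection onto the affine functions in $L^2(p_k)$. Replace $p_k$ by $p_k\,(1-u/(1+\|u\|_\infty))$. This preserves the martingale property and strictly lowers the price of $h_k$. The earlier payoffs and the later, affine ones keep their prices. So $m(h)>0$. $\square$

## 7 Conclusion

Mutual information singles out a currency. Requiring that no numeraire be singled out determines the cost on the covariance, and leads from Hessian metrics to Blaschke metrics and the affine normal flow. The resulting model is unique, and it is a non-degenerate diffusion on the whole of $\Omega$ exactly when the marginals are irreducible.

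We have not treated reducible pairs, nor shown that the chains of Section 6 converge to Blaschke martingales as the time step shrinks. We also do not claim that every Blaschke martingale with a non-integrable $\psi$ is optimal. The corresponding statement for Bass martingales is false [BHP].

## A The Affine Normal Flow

**Proof of Proposition 1a:** The flow shrinks bodies, so $s_\psi\le\psi$. Fix $x\in\Omega$ and let $d$ be the diameter of $\Omega$. Choose orthonormal coordinates with $y^1>0$ on $\Omega$ and $x^1=\delta(x)$. The affine functions
$$q_0=1,\qquad q_1=y^1,\qquad q_i=y^i-x^i+d\quad(i\ge2)$$
are non-negative on $\Omega$ and form a basis of determinant one. If $z$ supports $\psi$ at $x$, then for $\theta>0$ the set $K_\psi$ contains the box
$$\Big\{z-\sum_it_iq_i:\ 0\le t_i\le2\theta/q_i(x)\Big\}.$$
Its volume is $(2\theta)^{n+1}/(\delta(x)d^{n-1})$, and its center takes the value $\psi(x)-(n+1)\theta$ at $x$.

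The interior of the box contains a concentric ellipsoid of comparable volume. An ellipsoid of volume $v$ shrinks to its center in a time proportional to $v^{2/(n+2)}$. It therefore survives past time $\tau$ if $\theta=C\tau^\gamma\delta(x)^{1/(n+1)}$ with $C$ large. Then $s_\psi(\tau,x)\ge\psi(x)-(n+1)\theta$. $\square$

**Proof of Proposition 1b:** We may assume that $0\in\Omega$ and $\psi\ge\psi(0)=0$.

Let $B$ be a compact subset of the interior of $K_\psi$. There are $\epsilon,C>0$ such that all $z\in B$ satisfy $z\le\psi-2\epsilon$ on $\Omega$ and $(\psi_m-z)(0)\le C$. Choose $\lambda\in(0,1)$ with $(1-\lambda)C\le\epsilon$. For large $m$, all $z\in B$ and all $y\in\Omega$,
$$\epsilon\le(\psi_m-z)(\lambda y)\le\lambda(\psi_m-z)(y)+\epsilon .$$
So $B\subset K_{\psi_m}$ eventually. Since $B$ is arbitrary, $\liminf_m s_{\psi_m}\ge s_\psi$.

Conversely, fix $\lambda\in(0,1)$ and $\epsilon>0$. For large $m$ we have $\psi_m(\lambda y)\le\psi(y)+\epsilon$ on $\Omega$. Hence $\operatorname{diag}(1,\lambda,\dots,\lambda)K_{\psi_m}\subset K_{\psi+\epsilon}$, and so
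$$s_{\psi_m}(\tau,\lambda y)\le s_\psi(\lambda^{\frac{2n}{n+2}}\tau,y)+\epsilon .$$
Take $y=x/\lambda$. Letting $m\to\infty$, then $\lambda\to1$ and $\epsilon\to0$, gives $\limsup_m s_{\psi_m}\le s_\psi$.

The functions are convex in $x$ and monotone in $\tau$, and the limit is continuous. So the convergence is locally uniform. $\square$

## B Examples of Blaschke Martingales

### B.1 The Simplex

Let $\Omega$ have vertices $y_0,\dots,y_n$ and barycentric coordinates $p_i(x)$. Put
$$w=\Big(|\det(\hat y_0,\dots,\hat y_n)|\prod_{i=0}^np_i\Big)^{\frac1{n+1}},\qquad \xi_i=\log\frac{p_i}{p_0},\qquad \Sigma=I+\mathbf 1\mathbf 1^\top .$$
Differentiation gives
$$D^2w=-\frac{w}{n+1}\,D\xi^\top\Sigma^{-1}D\xi,\qquad |\det D\xi|=w^{-(n+1)}.$$
Since $\det\Sigma=n+1$, the function
$$s(\tau,x)=-(n+1)^{1+\alpha}\,\tau^\gamma\,w(x)\tag{B.1}$$
satisfies $(\det D^2s)^{-1/(n+2)}=(n+1)^\alpha\tau^{-n\alpha}w$ and solves (3.1). This is Calabi's expanding soliton.

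The function $s$ is continuous and vanishes for $\tau=0$ and on $\partial\Omega$, so the proof of Proposition 2 applies to it. Hence $-s(\tau,x)$ is the largest expected reward that a martingale in the simplex can collect from $x$ in time $\tau$, and this value is attained. In particular $s=s_0$.

Under the optimal process, $\xi$ has covariance $\Sigma/(1-t)$. On the unit interval this is
$$dX_t=\sqrt{\tfrac2{1-t}}\;X_t(1-X_t)\,dW_t,$$
the martingale found in [BZ].

### B.2 The Symmetric Black–Scholes Market

Take the standard simplex and $\psi=s(\tau_0,\cdot)$ with $\tau_0>0$, and return to the orthant. The log exchange rates have covariance $\Sigma/(1+\tau_0-t)$, so all currency pairs have the same deterministic volatility. By Proposition 2, this model maximizes $J$ between its own marginals.

### B.3 Convex Domains

For a bounded convex $\Omega$ and $\psi=0$, the set $K_\psi$ is a cone. Its flow consists of the dilates of the Cheng–Yau hyperbolic affine sphere asymptotic to that cone [LT1]. The covariance is $g^{-1}/(1-t)$, where $g$ is the Blaschke metric of the affine sphere at time $1$.

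## References

- [AGLM] L. Alvarez, F. Guichard, P.-L. Lions, J.-M. Morel, *Axioms and fundamental equations of image processing*, Arch. Rational Mech. Anal. 123 (1993).
- [An] B. Andrews, *Contraction of convex hypersurfaces by their affine normal*, J. Differential Geom. 43 (1996).
- [BBC] D. Brody, I. Buckley, I. Constantinou, *Option price calibration from Rényi entropy*, Phys. Lett. A 366 (2007).
- [BBST] J. Backhoff-Veraguas, M. Beiglböck, W. Schachermayer, B. Tschiderer, *Existence of Bass martingales and the martingale Benamou–Brenier problem in $\mathbb R^d$*, arXiv:2306.11019.
- [BHP] M. Beiglböck, M. Hasenbichler, G. Pammer, *Bass martingales need not stretch*, arXiv:2611.06758.
- [BLO] J. Backhoff, G. Loeper, J. Obłój, *Geometric martingale Benamou–Brenier transport and geometric Bass martingales*, arXiv:2406.04016.
- [BPR] M. Beiglböck, G. Pammer, L. Riess, *Change of numeraire for weak martingale transport*, arXiv:2406.07523.
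- [BWZ] J. Backhoff, Z. Wang, X. Zhang, *Exciting games and Monge–Ampère equations*, arXiv:2412.01995.
- [BZ] J. Backhoff-Veraguas, X. Zhang, *Specific Wasserstein divergence between continuous martingales*, arXiv:2404.19672.
- [CLM] L. Campi, I. Laachir, C. Martini, *Change of numeraire in the two-marginals martingale transport problem*, Finance Stoch. 21 (2017).
- [HT] M. Huesmann, D. Trevisan, *A Benamou–Brenier formulation of martingale optimal transport*, arXiv:1707.01493.
- [K] M. M. Kay, *Multi-Dimensional Martingales from Mutual Information*, arXiv:2512.16544.
- [LT1] J. Loftin, M.-P. Tsui, *Ancient solutions of the affine normal flow*, J. Differential Geom. 78 (2008), arXiv:math/0602484.
- [LT2] J. Loftin, M.-P. Tsui, *Limits of solutions to a parabolic Monge–Ampère equation*, arXiv:0802.0208.
- [MW] M. Meyer, E. Werner, *The Santaló-regions of a convex body*, Trans. Amer. Math. Soc. 350 (1998).
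- [Ro] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
- [TT] X. Tan, N. Touzi, *Optimal transportation under controlled stochastic dynamics*, Ann. Probab. 41 (2013).
- [V] J. Vecer, *Numeraire invariance of entropy-projected martingale measures*, arXiv:2609.08605.
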